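# A system-level existence theorem for generalised feedback Nash equilibria in linear policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves the existence of generalised feedback Nash equilibria (GFNE) in infinite-horizon $N_P$-player games with linear dynamics and linear time-invariant policies. The objectives are convex and continuous in the closed-loop response, and the constraints, shared by all players, define a nonempty, closed, bounded and convex set of responses. Either the costs are discounted or the constraints impose an exponential decay rate. No monotonicity, weak coupling or constraint qualification is needed, and the plant may be unstable and partially observed. With delayed information, the guarantee holds if the delays are quadratically invariant and, for stable plants, only then. The proof builds a Nikaido–Isoda function on the set of system level responses which accounts for the rivals' reaction to a deviation. Examples show that existence can fail without discounting or decay, and when shared and local constraints are mixed.

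## I. Introduction

Networked systems are often run by several operators who act on one plant, pursue different objectives and must respect common safety limits. A profile of feedback policies is acceptable to them if it meets these limits and nobody gains by replacing its own policy while the other policies stay in place. Such a profile is a generalised feedback Nash equilibrium (GFNE). Any method for seeking one presupposes that it exists.

For static games with shared constraints, existence follows from convexity and compactness by Rosen's theorem [3], [4]. That theorem does not apply to policy design, since neither stability nor closed-loop cost is convex in the policy. The results available for feedback games are much narrower. For unconstrained infinite-horizon linear-quadratic games, they rely on conditions such as norm bounds [5] or a scalar state; see [6], [7] for recent accounts. Equilibria on a finite horizon have been characterised or computed under constraints [8], [9] and under asymmetric information [10]. Altman and Shwartz [11] use occupation measures to prove existence in constrained Markov games. They assume finite state and action sets, and that each player can strictly satisfy its constraints whatever its rivals do.

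Neto, Mulas and Corona [1] posed the infinite-horizon problem with stability, robust constraints and delays, and noted the difficulty of establishing existence in linear policies; see [2] for partial observations. They use System Level Synthesis (SLS, [12]), in which these specifications become convex constraints on the closed-loop response [13]. Their algorithm lets each player optimise its own response against fixed *responses* of its rivals. However, a rival who keeps its *policy* reacts to a deviation, so its response changes. The two games have different equilibria in general (Section IV-A), as is known for related changes of information structure [14]–[16].

We show that convexity of the set of responses nevertheless yields equilibria of the game in policies. To our knowledge, no general existence theorem was available for this problem. Our contributions are:

1. An existence theorem for GFNE under convex continuous objectives and feasible, closed, bounded, convex shared constraints on the response, given discounting or a prescribed decay rate (Theorem 1). The equilibrium is supported by a price common to all players.
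2. A characterisation of the delay patterns for which this guarantee holds. Quadratic invariance is sufficient and, for stable plants, necessary (Theorem 2).
3. Stabilising GFNE for feasible discounted linear-quadratic games with compact robust constraints, full-dimensional noise and quadratically invariant delays (Corollary 1). For stable plants, we also treat purely local constraints (Theorem 3).

Throughout, both equilibria and deviations are linear time-invariant policies, possibly with infinite memory. We make no claim about the convergence of learning dynamics.

Section II defines the games and Section III establishes the results. Section IV examines the assumptions through examples, and Section V concludes. Two longer proofs are in the Supplementary Material.

### A. Notation

We identify a sequence of real matrices $X=(X_n)_{n\ge0}$ with the formal power series $\sum_n X_n\lambda^n$, where $\lambda=z^{-1}$ is the unit delay. Products are convolutions, and a square series with $X_0=I$ has a formal inverse. The index of the first nonzero coefficient is $\operatorname{ord}X$, with $\operatorname{ord}0=\infty$. A set of series is *closed* if it is closed under coefficientwise limits.

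For a matrix, $|\cdot|$ is the sum of the moduli of its entries and $\operatorname{spr}(\cdot)$ is its spectral radius. For $\rho>0$, the Banach space $\ell_1(\rho)$ consists of the series with
$$\|X\|_\rho=\textstyle\sum_n\rho^n|X_n|<\infty .$$
This norm is submultiplicative. An element of $\ell_1(\rho)$ defines a function that is holomorphic for $|\lambda|<\rho$, and continuous and bounded by $\|X\|_\rho$ for $|\lambda|\le\rho$.

## II. Noncooperative games and feedback equilibria

In a static game, players $p\in\mathcal P=\{1,\dots,N_P\}$ minimise objectives $L^p(s^p,s^{-p})$ subject to a shared constraint $s\in\mathcal S$. The Nikaido–Isoda function [17] is
$$\Gamma(s,\tilde s)=\sum_{p\in\mathcal P}\big[L^p(s)-L^p(\tilde s^p,s^{-p})\big].\tag{1}$$
When $\tilde s$ is a unilateral deviation from $s$, it equals the gain of the deviating player. Existence of an equilibrium in compact convex games then follows from Fan's inequality.

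**Lemma 1** (Fan [18]). *Let $\mathcal S$ be a nonempty compact convex subset of a Banach space. Let $\Gamma:\mathcal S\times\mathcal S\to\mathbb R$ be continuous, concave in its second argument and zero on the diagonal. Then some $s^\star\in\mathcal S$ satisfies $\Gamma(s^\star,\tilde s)\le0$ for all $\tilde s\in\mathcal S$.*

Our task is to find a substitute for (1) when the strategies are feedback policies.

### A. Infinite-horizon dynamic games

Consider the dynamics
$$x_{t+1}=Ax_t+\sum_{p\in\mathcal P}B^pu^p_t+w^x_t,\qquad y_t=Cx_t+w^y_t,\qquad x_0=0.\tag{2}$$
Write $B=[B^1\cdots B^{N_P}]$ and $w=(w^x,w^y)$. State feedback is the case $C=I$, $w^y=0$. Player $p$ chooses a policy
$$u^p_t=\sum_{n=0}^tK^p_n\,y_{t-n},\tag{3}$$
and the profile $K$ stacks the series $K^p$. Let $E^p$ be the block of columns of the identity for which $K=\sum_pE^pK^p$.

Define $R=\lambda(I-\lambda A)^{-1}$, $G=CRB$ and $H=[\,CR\;\;I\,]$, so that $y=Gu+Hw$ and $G_0=0$. The *system level response* of $K$ is the map from $w$ to $(x,u)$,
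$$\Phi=\begin{bmatrix}\Phi_{xx}&\Phi_{xy}\\ \Phi_{ux}&\Phi_{uy}\end{bmatrix}
=\begin{bmatrix}R&0\\0&0\end{bmatrix}+\begin{bmatrix}RB\\I\end{bmatrix}QH,\qquad Q=(I-KG)^{-1}K.\tag{4}$$
Thus $\Phi_{uy}=Q$. We write $\Phi_u=QH$ for the lower block row, and $\Phi^p_u=Q^pH$ for the rows of player $p$. The map $K\mapsto Q$ is a bijection of formal series, with inverse
$$K=(I+QG)^{-1}Q=Q(I+GQ)^{-1}.\tag{5}$$
Hence the responses form a closed affine set $\mathcal A$, in one-to-one correspondence with the profiles. A profile is *stabilising* if $\Phi\in\ell_1(1)$. This is a property of the closed loop, and the kernels $K^p$ themselves need not be summable.

A game is specified by objectives $J^p(\Phi)$ and a set $\mathcal F\subseteq\mathcal A$ of feasible responses. Let $\Phi$ and $\Psi$ be the responses of $K$ and $K'$. We call $\Psi$ a *deviation of player $p$ from $\Phi$* if $K'^q=K^q$ for all $q\ne p$.

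**Definition 1.** A profile with response $\Phi^\star\in\mathcal F$ is an $\varepsilon$-GFNE if
$$J^p(\Phi^\star)\le J^p(\Psi)+\varepsilon\tag{6}$$
for every $p\in\mathcal P$ and every deviation $\Psi\in\mathcal F$ of player $p$ from $\Phi^\star$. It is a GFNE if this holds with $\varepsilon=0$.

All constraints are shared in this definition. In particular, a player may not drive a rival's policy beyond that rival's actuator limits.

**Assumption 1.** *There are radii $0<\rho_J<\rho_F$ such that:*

*a) the set $\mathcal F$ is nonempty, convex and closed, and $\sup_{\Phi\in\mathcal F}\sup_n\rho_F^n|\Phi_n|<\infty$;*

*b) each $J^p:\ell_1(\rho_J)\to\mathbb R$ is convex and continuous.*

There are two main cases. With $\rho_J<1=\rho_F$, the costs are discounted and the responses only need to be bounded, for instance in the $\ell_1$, $\mathcal H_2$ or $\mathcal H_\infty$ norm. With $\rho_J=1<\rho_F$, the costs are undiscounted and may be any of these norms, while the responses decay at a prescribed exponential rate, however slow.

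Hereafter, fix any $\rho\in(\rho_J,\rho_F)$. By a diagonal argument and dominated convergence, Assumption 1a) makes $\mathcal F$ a compact subset of $\ell_1(\rho)$. We give it this topology.

## III. Existence of equilibria via system level synthesis

We first describe unilateral deviations in terms of responses. We then construct the substitute for (1), and finally apply it to structural and operational constraints.

### A. System-level unilateral deviations

Associate with each response the series
$$S=I+\Phi_{ux}B=I+QG=(I-KG)^{-1},\qquad M=\begin{bmatrix}\Phi_{xx}B\\S\end{bmatrix}=\begin{bmatrix}RB\\I\end{bmatrix}S.\tag{7}$$
Both are continuous functions of $\Phi\in\mathcal F$ with values in $\ell_1(\rho)$, even when $A$ is unstable. Moreover, $S_0=I$.

**Lemma 2.** *Let $\Phi,\Psi\in\mathcal A$, $\Delta=\Psi-\Phi$ and $V=S^{-1}\Delta_u$, where $S$ and $M$ are those of $\Phi$. Then $\Delta=MV$, and $\Psi$ is a deviation of player $p$ if and only if $V^q=0$ for all $q\neq p$. In that case,*
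$$ME^qE^{q\mathsf T}S^{-1}\Delta_u=\begin{cases}\Delta,&q=p,\\0,&q\ne p.\end{cases}\tag{8}$$

*Proof.* Let $K$ and $K'$ be the two profiles. From $Q=(I-KG)^{-1}K$ and $Q'=K'(I-GK')^{-1}$, we obtain
$$Q'-Q=S\,(K'-K)\,(I-GK')^{-1}.\tag{9}$$
By (4), $V=(K'-K)(I-GK')^{-1}H$ and $\Delta=MV$. Since $H$ contains an identity block, $V^q=0$ if and only if $K'^q=K^q$. Equation (8) follows. ∎

The deviations of each player therefore form an affine set, whose direction depends on $\Phi$. A deviation of player $p$ changes the response of a rival $q$ by $\Phi^q_{ux}B^pV^p$. This is the reaction that is omitted when the rivals' responses are held fixed.

Equation (8) suggests splitting an arbitrary displacement $\Delta$ into $N_P$ unilateral parts and charging each part to its owner. The obstacle is the factor $S^{-1}$. Feasible responses can have zeros of $\det S$ inside the disc of radius $\rho_J$, and the parts can then have infinite cost. These zeros move with $\Phi$, so in general no fixed contour avoids them.

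### B. A system-level Nikaido–Isoda function

The next lemma divides by a series in a way that is continuous in the divisor and exact whenever the quotient is well behaved. It averages Cauchy integrals over circles, with weights that vanish on circles through a zero. This device is borrowed from Hörmander's construction of fundamental solutions [19, Section 7.3].

**Lemma 3.** *Let $\mathcal F$ be a compact metric space and $0<\rho_J<\rho$. Let $U,D:\mathcal F\to\ell_1(\rho)$ be continuous, with $D(\Phi)$ square and $D(\Phi)_0=I$. There are bounded linear operators $\Pi(\Phi):\ell_1(\rho)\to\ell_1(\rho_J)$ such that:*

*a) the map $\Phi\mapsto\Pi(\Phi)$ is continuous in operator norm;*

*b) $\Pi(\Phi)X=U(\Phi)D(\Phi)^{-1}X$ whenever this formal series belongs to $\ell_1(\rho)$.*

*Proof.* We omit the argument $\Phi$ of $U$ and $D$. Fix $r_0\in(\rho_J,\rho)$ and define
$$\mu(\Phi,r)=\min_{|\lambda|=r}|\det D(\lambda)|,\qquad c(\Phi)=\int_{r_0}^{\rho}\mu(\Phi,r)^2\,dr .$$
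The function $\mu$ is continuous on $\mathcal F\times[r_0,\rho]$. The function $\det D$ is holomorphic and equals $1$ at the origin, so it has at most countably many zeros in the open disc. Hence $c$ is positive and continuous.

On the annulus $r_0\le|\lambda|\le\rho$, set
$$W(\Phi,\lambda)=\frac{\mu(\Phi,|\lambda|)^2}{c(\Phi)}\,U(\lambda)D(\lambda)^{-1}$$
where $\mu(\Phi,|\lambda|)>0$, and $W=0$ elsewhere. Cramer's rule gives $|W|\le\mu\,|U|\,|\operatorname{adj}D|/c$. Thus $W$ is jointly continuous, including where $\mu=0$, and it is uniformly continuous by compactness.

For $n\ge0$, define
$$(\Pi(\Phi)X)_n=\int_{r_0}^{\rho}\frac1{2\pi i}\oint_{|\lambda|=r}W(\Phi,\lambda)X(\lambda)\,\frac{d\lambda}{\lambda^{n+1}}\;dr.\tag{10}$$
These matrices are real, by symmetry under conjugation. The $n$-th is bounded by $(\rho-r_0)\,r_0^{-n}\sup_\lambda|W|\,\|X\|_\rho$, so
$$\|\Pi(\Phi)X\|_{\rho_J}\le\frac{\rho-r_0}{1-\rho_J/r_0}\,\sup_\lambda|W(\Phi,\lambda)|\;\|X\|_\rho .$$
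The same estimate, applied to $W(\Phi,\cdot)-W(\Phi',\cdot)$, proves a).

For b), suppose that $Y=UD^{-1}X\in\ell_1(\rho)$. The formal identity $(\det D)Y=U(\operatorname{adj}D)X$ involves only elements of $\ell_1(\rho)$, so it holds pointwise on the closed disc. Therefore $WX=\mu^2Y/c$ on the whole annulus. By Cauchy's formula, the inner integral in (10) equals $\mu(\Phi,r)^2Y_n/c(\Phi)$. Integration over $r$ gives $Y_n$. ∎

Let $\Pi^p(\Phi)$ be the operators obtained from $U=ME^pE^{p\mathsf T}$ and $D=S$. For $\Phi\in\mathcal F$ and $\Psi\in\ell_1(\rho)$, define
$$\Gamma(\Phi,\Psi)=\sum_{p\in\mathcal P}\Big[J^p(\Phi)-J^p\big(\Phi+\Pi^p(\Phi)(\Psi_u-\Phi_u)\big)\Big],\qquad
\operatorname{gap}(\Phi)=\max_{\Psi\in\mathcal F}\Gamma(\Phi,\Psi).\tag{11}$$
The arguments of $J^p$ need not be responses. The definition is valid because $J^p$ is defined on all of $\ell_1(\rho_J)$.

**Theorem 1** (Existence of GFNE). *Under Assumption 1, the following statements hold.*

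*a) The function $\operatorname{gap}$ is continuous and nonnegative on $\mathcal F$. Every feasible profile is an $\varepsilon$-GFNE with $\varepsilon=\operatorname{gap}(\Phi)$.*

*b) Some $\Phi^\star\in\mathcal F$ satisfies $\operatorname{gap}(\Phi^\star)=0$. In particular, the game has a GFNE.*

*c) For every such $\Phi^\star$, there is a continuous linear functional $\pi$ on $\ell_1(\rho)$, maximised over $\mathcal F$ at $\Phi^\star$, such that*
$$J^p(\Phi^\star)+\pi(\Phi^\star)\le J^p(\Psi)+\pi(\Psi)\tag{12}$$
*for every $p\in\mathcal P$ and every deviation $\Psi\in\ell_1(\rho)$ of player $p$, whether feasible or not.*

*Proof.* By Lemma 3a) and Assumption 1b), $\Gamma$ is continuous on $\mathcal F\times\ell_1(\rho)$. It is concave in $\Psi$, because $\Pi^p(\Phi)$ is linear and $J^p$ is convex. Also, $\Gamma(\Phi,\Phi)=0$.

Let $\Psi\in\ell_1(\rho)$ be a deviation of player $p$ from $\Phi$. All the series in (8) then belong to $\ell_1(\rho)$. Lemma 3b) gives $\Pi^p(\Phi)\Delta_u=\Delta$ and $\Pi^q(\Phi)\Delta_u=0$ for $q\ne p$. Consequently,
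$$\Gamma(\Phi,\Psi)=J^p(\Phi)-J^p(\Psi).\tag{13}$$
Statement a) follows from (13) and the compactness of $\mathcal F$. Statement b) follows from Lemma 1.

For c), consider the subsets $\{(\Psi,s):s<\Gamma(\Phi^\star,\Psi)\}$ and $\mathcal F\times[0,\infty)$ of $\ell_1(\rho)\times\mathbb R$. They are convex and disjoint, and the first is open. A closed hyperplane therefore separates them. It is not vertical, since the first set projects onto all of $\ell_1(\rho)$. Hence there are a continuous linear functional $\pi$ and a number $b$ with
$$\Gamma(\Phi^\star,\Psi)-\pi(\Psi)\le b\le-\pi(\Psi')\qquad\text{for all }\Psi\in\ell_1(\rho),\ \Psi'\in\mathcal F.$$
Taking $\Psi=\Psi'=\Phi^\star$ gives $b=-\pi(\Phi^\star)$. The right inequality says that $\Phi^\star$ maximises $\pi$ over $\mathcal F$. The left inequality and (13) give (12). ∎

**Remark 1.** Shared constraints can create equilibria simply by leaving the players no room to move. Statement c) is stronger: once every player is charged the same price $\pi$, the constraints can be removed and no deviation in $\ell_1(\rho)$ is profitable. This is the feedback counterpart of Rosen's normalised equilibrium [3].

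**Remark 2.** Evaluating $\operatorname{gap}(\Phi)$ is a convex program over $\mathcal F$, infinite-dimensional in general. Every fixed point of the mapping $\Phi\mapsto\arg\max_{\Psi\in\mathcal F}\Gamma(\Phi,\Psi)$ is a GFNE in the sense of Definition 1. This mapping can thus take the place of the system-level best-response mapping of [1].

### C. Structural and operational constraints

#### Structural constraints

Sparsity constraints on the coefficients of $\Phi$, as used in [1], are closed and convex. They can be included in $\mathcal F$ directly. Constraints on what each *policy* may observe require more care.

Suppose that player $p$ receives the $j$-th measurement with delay $d_{pj}\in\{0,1,\dots,\infty\}$. Let $\mathcal C$ be the space of profiles for which column $j$ of $K^p$ has order at least $d_{pj}$, for all $p$ and $j$. Let $a_{iq}\ge1$ be the order of row $i$ of $GE^q$, which is the time player $q$ needs to affect measurement $i$. The delays are *quadratically invariant* [20], [21] if
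$$d_{pj}\le d_{pi}+a_{iq}+d_{qj}\qquad\text{for all }p,q,i,j.\tag{14}$$
In words, information never travels faster through the plant than through the communication network.

Given a specification $\mathcal F_0\subseteq\mathcal A$, the *game with delays* has as its feasible set the responses in $\mathcal F_0$ whose profiles belong to $\mathcal C$. Quadratic invariance is known to govern the convexity of cooperative design [20], [22]. It also governs the existence of equilibria.

**Theorem 2.** *Fix the plant (2), the delays, and radii $0<\rho_J<\rho_F$.*

*a) Suppose that (14) holds. If $\mathcal F_0$ and the objectives satisfy Assumption 1 and some profile is feasible, then the game with delays has a GFNE.*

*b) Suppose that (14) fails and $\rho_F\operatorname{spr}(A)<1$. Then there are a set $\mathcal F_0$ and convex quadratic objectives satisfying Assumption 1 for which the game with delays has feasible profiles but no GFNE.*

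*Proof of a).* By (14), $X,Y\in\mathcal C$ implies $XGY\in\mathcal C$. The expansions $Q=\sum_{k\ge0}(KG)^kK$ and $K=\sum_{k\ge0}(-QG)^kQ$ converge coefficientwise. Hence, as in [20], $K\in\mathcal C$ if and only if $Q\in\mathcal C$. The feasible set is $\{\Phi\in\mathcal F_0:\Phi_{uy}\in\mathcal C\}$, and Theorem 1 applies. ∎

Statement b) is proved in the Supplementary Material. For a stable plant, it covers both main cases of Assumption 1. Its objectives are quadratic in the coefficients of $\Phi$, but need not have the form (15) below.

#### Robust operational constraints

Let $w$ be zero-mean white noise with covariance $\Sigma_w$. For arbitrary matrices $Z^p$ and a discount factor $\beta\in(0,1]$, consider
$$J^p(\Phi)=\sum_{n\ge0}\beta^n\big\|Z^p\Phi_n\Sigma_w^{1/2}\big\|_F^2.\tag{15}$$
For $\beta<1$, this equals $(1-\beta)\,\mathrm E\sum_t\beta^t\|Z^p(x_t,u_t)\|_2^2$. For $\beta=1$, it is the steady-state cost per stage.

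The noise takes values in a compact neighbourhood $\mathcal W$ of the origin. For state feedback, we take $\mathcal W=\mathcal W_x\times\{0\}$ with $\mathcal W_x$ such a neighbourhood. We require $(x_t,u_t)$ to remain in a compact polytope $\{\zeta:h_l^{\mathsf T}\zeta\le1,\ l=1,\dots,N_h\}$ for every noise sequence. Since $0\in\mathcal W$, this is equivalent to
$$g_l(\Phi):=\sum_{n\ge0}\max_{w\in\mathcal W}h_l^{\mathsf T}\Phi_nw\le1,\qquad l=1,\dots,N_h.\tag{16}$$

**Corollary 1.** *Consider the objectives (15), the constraints (16), delays satisfying (14), and any further closed convex constraints on $\Phi$. Suppose that some profile is feasible.*

*a) If $\beta<1$, a stabilising GFNE exists. The same holds for $\beta=1$ if the constraints imply $|\Phi_n|\le c\gamma^n$ for fixed $c$ and $\gamma\in(0,1)$. This includes a finite-impulse-response constraint of fixed length.*

*b) Let $\beta<1$, and suppose that some feasible profile satisfies all of (16) strictly. Then there are a GFNE with response $\Phi^\star$ and multipliers $\nu_l\ge0$, with $\nu_l(g_l(\Phi^\star)-1)=0$, having the following property. The profile remains an equilibrium when (16) is replaced by closed-loop stability and each player minimises $J^p+\sum_l\nu_lg_l$.*

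*c) In the setting of b), assume state feedback, finite delays and no further constraints. Then, for every $\varepsilon>0$, there is a stabilising $\varepsilon$-GFNE whose policies are rational, hence finite-dimensional.*

*Proof of a) and b).* Each $g_l$ is a sum of nonnegative convex functions of single coefficients. Thus (16) defines a convex set, which is closed by Fatou's lemma. The vectors $h_l$ span the space and $\mathcal W$ contains a ball, so (16) bounds $\|\Phi\|_1$ uniformly. For state feedback, this argument bounds $\Phi_{xx}$ and $\Phi_{ux}$. The remaining blocks are then bounded because
$$\Phi_{xy}=\Phi_{xx}(\lambda^{-1}I-A)-I,\qquad\Phi_{uy}=\Phi_{ux}(\lambda^{-1}I-A).\tag{17}$$
Every feasible profile is therefore stabilising. As in Theorem 2a), the delays are a closed linear constraint on $\Phi$. Assumption 1 holds with $(\rho_J,\rho_F)=(\sqrt\beta,1)$ in the first case of a), and with $(1,1/\gamma)$ in the second. Theorem 1 gives $\Phi^\star$.

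For b), let $\mathcal D\subseteq\ell_1(1)$ be the convex set of stabilising responses that satisfy all constraints other than (16). The functions $g_l$ are finite on $\mathcal D$. The point $\Phi^\star$ minimises the convex function $-\Gamma(\Phi^\star,\cdot)$ over $\mathcal D$ subject to (16), and Slater's condition holds. By the Lagrange multiplier theorem [23, Section 8.3], there are complementary multipliers $\nu_l\geq0$ such that $\Phi^\star$ minimises $-\Gamma(\Phi^\star,\cdot)+\sum_l\nu_lg_l$ over $\mathcal D$. Equation (13) completes the proof. ∎

Statement c) is proved in the Supplementary Material. The deviations in that statement need not be rational.

#### Local constraints

When the plant is stable and each constraint concerns the input of a single player, a deviating player can be allowed to disregard the constraints of its rivals.

**Theorem 3.** *Let $0<\rho_J<\rho<\rho_F$ and $\rho_F\operatorname{spr}(A)<1$, and let Assumption 1b) hold. For each $p$, let $\mathcal Q^p$ be a nonempty closed convex set of series with $\sup_{X\in\mathcal Q^p}\sup_n\rho_F^n|X_n|<\infty$. Then there is a response $\Phi^\star$, with $Q^{\star p}\in\mathcal Q^p$ for all $p$, such that $J^p(\Phi^\star)\le J^p(\Phi')$ for every $p$ and every deviation $\Phi'\in\ell_1(\rho)$ of player $p$ with $Q'^p\in\mathcal Q^p$.*

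*Proof.* Since $R\in\ell_1(\rho_F)$, the set $\mathcal F=\{\Phi\in\mathcal A:Q^p\in\mathcal Q^p\text{ for all }p\}$ satisfies Assumption 1a). Let $S^{pp}=E^{p\mathsf T}SE^p$. By Lemma 2, a deviation of player $p$ satisfies $\Delta=ME^pV^p$ and $\Delta^p_u=S^{pp}V^p$. Hence $\Delta=ME^p(S^{pp})^{-1}\Delta_u^p$.

Let $\tilde\Pi^p$ be given by Lemma 3 with $U=ME^p$ and $D=S^{pp}$. Lemma 1, applied to
$$\tilde\Gamma(\Phi,\Psi)=\sum_{p\in\mathcal P}\Big[J^p(\Phi)-J^p\big(\Phi+\tilde\Pi^p(\Phi)(\Psi^p_u-\Phi^p_u)\big)\Big],$$
gives $\Phi^\star\in\mathcal F$ with $\tilde\Gamma(\Phi^\star,\cdot)\le0$ on $\mathcal F$. For a deviation $\Phi'$ as in the statement, let $\Psi\in\mathcal F$ be the response with parameter $(Q'^p,Q^{\star,-p})$. The terms $q\neq p$ vanish, and Lemma 3b) gives $J^p(\Phi^\star)-J^p(\Phi')=\tilde\Gamma(\Phi^\star,\Psi)\le0$. ∎

With $\rho_F=1$, Theorem 3 covers discounted games on stable plants with compact convex robust bounds on each $u^p$, against all stabilising deviations that respect the deviator's own bounds.

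## IV. Examples

### A. Fixed responses and fixed policies

Consider state feedback for the chain
$$x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=x^1_t+u^1_t+w^2_t,\qquad x^3_{t+1}=x^2_t+u^2_t+w^3_t,$$
with uncorrelated unit-variance noises and stage costs $(x^3_t)^2+(u^p_t)^2$. Take $\beta=1$ and no operational constraints.

If the responses $\Phi_u^p$ are the strategies, the game has the strictly convex potential $\mathrm E[(x^3)^2+(u^1)^2+(u^2)^2]$. Its unique equilibrium is realised by $u^1=-x^1/3$ and $u^2=-x^2/2$.

Now hold the policy $u^2=-x^2/2$ fixed. The policy $u^1=-kx^1$ costs player 1
$$k^2+\tfrac14(1-k)^2+\tfrac54,$$
which is minimised at $k=1/5$. The equilibrium in responses is therefore not a GFNE in the sense of Definition 1. All these responses have finite length, so the discrepancy is not a truncation error.

### B. Mixing shared and local constraints

Take the same chain with $\beta<1$ and $\|w^x_t\|_\infty\le1$. Impose
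$$|x^1|,|x^2|,|u^1|\le3,\qquad|x^3|\le1,\qquad|u^2|\le\tfrac32 .$$
The profile $u^1=-x^1/2$, $u^2=-x^2$ is feasible, so Corollary 1 provides a GFNE.

Suppose instead that player 1 may disregard the bound on $u^2$. The bound on $x^3$ forces the policy $u^2=-x^2$ in every feasible profile. The bound on $u^2$ then forces $K^1\neq0$. Player 1 strictly gains by switching to $K^1=0$, which violates only the bound on $u^2$. No equilibrium exists, so Theorems 1 and 3 cannot be merged without further assumptions.

### C. Neither discounting nor decay

Consider
$$x^1_{t+1}=w_t,\qquad x^2_{t+1}=x^1_t-2u^2_t,\qquad y_t=x^1_t,$$
with unit-variance noise. The undiscounted stage costs are $(u^1-x^1+x^2)^2$ and $(u^2-u^1)^2$. Each input must have steady-state variance at most $1$. Here $G=0$, the constraints read $\|K^p\|_{\ell_2}\le1$, and
$$J^1=\|K^1-(1-\lambda)-2\lambda K^2\|_{\ell_2}^2,\qquad J^2=\|K^2-K^1\|_{\ell_2}^2 .$$
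Conditions a) and b) of Assumption 1 hold with $\rho_J=\rho_F=1$.

At an equilibrium, $K^2=K^1$, and $K^1$ is the projection of $1-\lambda+2\lambda K^1$ onto the unit ball. Thus
$$K^1=\frac{1-\lambda}{c-2\lambda}$$
for some $c\ge1$, with $\|K^1\|_{\ell_2}=1$ if $c>1$. For $c<2$, this series has a pole inside the unit disc and is not square summable. For $c\ge2$, we have $|c-2\lambda|\ge2|1-\lambda|$ on the unit circle, so $\|K^1\|_{\ell_2}\le1/2$. Both cases are contradictory. The strict inequality $\rho_J<\rho_F$ therefore cannot be dropped.

## V. Concluding remarks

This work extends Rosen's existence theorem to games whose strategies are linear time-invariant feedback policies. Given discounting or a prescribed decay rate, it suffices that the objectives be convex and continuous in the closed-loop response and that the shared constraints be feasible, closed, bounded and convex. For stable plants, quadratic invariance is exactly the condition on the delays under which this guarantee survives.

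Two questions remain open. Section IV-C uses variance constraints, and so does not decide the undiscounted game with only the worst-case constraints (16). It would also be useful to know when a damped iteration of the mapping in Remark 2 converges.

## Supplementary Material

### S1. Proof of Theorem 2b)

*Reduction to two players.* Suppose that $d_{pi}+a_{iq}+d_{qj}<d_{pj}$. The left side is finite, $p\ne q$ and $i\ne j$. Choose an input of player $p$, and an input of player $q$ that attains $a_{iq}$. We require $Q$ to be supported on these two rows and on the columns $i,j$. By (4) and (5), this is equivalent to the same requirement on $K$, and only the corresponding block of $G$ matters. The remaining players receive the objective zero.

After relabelling, $K$, $Q$ and $G$ are $2\times2$, player $p\in\{1,2\}$ owns row $p$, and
$$n_0:=d_{11}+\operatorname{ord}G_{12}+d_{22}<d_{12}.$$
Call an entry $(p,j)$ *free* if $d_{pj}<\infty$. The diagonal entries are free. Fix an integer $L$ larger than $n_0$ and than every finite delay. Let $e_1,e_2$ be the standard basis vectors.

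*The game.* For a small $\epsilon>0$, let $\mathcal F_0$ consist of the responses with
$$Q=\epsilon\Big[\operatorname{diag}\big(k_1\lambda^{d_{11}}+m_1\lambda^L,\;k_2\lambda^{d_{22}}+m_2\lambda^L\big)+T\Big],$$
where $k_p\in[0,1]$, $m_p\in[-1,1]$, $\operatorname{ord}T>L$, and
$$\|\tau^1\|_{\rho_F}+\|\tau^2\|_{\rho_F}\le1,\qquad\|T_{pj}\|_{\rho_F}\le1\ \text{ for each entry that is not free}.\tag{18}$$
Here $\tau^p$ is row $p$ of $T$ with its non-free entries set to zero. Since $R\in\ell_1(\rho_F)$, the set $\mathcal F_0$ satisfies Assumption 1a). Moreover, $\|Q\|_{\rho_F}=O(\epsilon)$ uniformly on $\mathcal F_0$. The profile $K=0$ is feasible.

Write $\|X\|_*^2=\sum_n\rho_J^{2n}\|X_n\|_F^2$ and define
$$\begin{aligned}
J^1&=(k_1-1+m_2)^2+(m_1-2m_2+4k_2)^2+\|\tau^1\|_*^2,\\
J^2&=(k_2-1-m_1)^2+(m_2-2m_1-4k_1)^2+\|\tau^2\|_*^2 .
\end{aligned}$$
The quantities $k_p$, $m_p$ and $\tau^p$ are read linearly from the coefficients of $\Phi_{uy}$. These objectives are therefore continuous convex quadratics on $\ell_1(\rho_J)$.

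Suppose that $K$ is a GFNE. We derive a contradiction in five steps.

*Step 1: consequences of feasibility.* Let $\kappa_p=\epsilon k_p\lambda^{d_{pp}}$. Modulo $\lambda^L$, we have $Q\equiv\operatorname{diag}(\kappa_1,\kappa_2)$, so (5) gives
$$K_{12}\equiv-\frac{\kappa_1G_{12}\kappa_2}{\det\big(I+\operatorname{diag}(\kappa_1,\kappa_2)G\big)}.$$
The coefficient of $\lambda^{n_0}$ must vanish. Hence $k_1k_2=0$.

Also, $\|K-Q\|_{\rho_F}=O(\epsilon^2)$. A non-free entry has $K_{pj}=0$, and thus $\|T_{pj}\|_{\rho_F}=O(\epsilon)$. For small $\epsilon$, the second group of constraints in (18) holds strictly.

*Step 2: available deviations.* Let $v$ be a row of series that obeys the delays of player $p$. The row $v/(1+vGSe_p)$ also obeys them. If player $p$ adds this row to its policy, then (9) and the Sherman–Morrison formula give
$$Q'=Q+(I+QG)\,e_p\,v\,(I+GQ).\tag{19}$$

*Step 3: the free tails vanish.* Suppose that $\tau^p\neq0$, and take $v=-\epsilon t\tau^p$ with $t>0$ small. This row obeys the delays. The values of $k$ and $m$ are unchanged, and $T$ becomes $T-te_p\tau^p+t\Theta$, where
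$$\Theta=e_p\tau^p-(I+QG)\,e_p\tau^p\,(I+GQ).$$
By Young's inequality, multiplication by a series $X$ has norm at most $\|X\|_{\rho_F}$ for both $\|\cdot\|_{\rho_F}$ and $\|\cdot\|_*$. For small $\epsilon$, it follows that $\|\Theta\|\le\frac12\|\tau^p\|$ in both norms.

The sum in (18) therefore decreases, and the remaining constraints hold for small $t$ by Step 1. Meanwhile, $\|\tau^p\|_*$ is multiplied by at most $1-t/2$. This is a profitable feasible deviation. Hence $\tau^1=\tau^2=0$, and all constraints in (18) hold strictly.

*Step 4: first-order conditions.* By (19) and $G_0=0$, the choice $v=\epsilon t\lambda^Le_p^{\mathsf T}$ adds $t$ to $m_p$ and otherwise changes only $T$.

If $k_{3-p}=0$, then, modulo $\lambda^{L+1}$,
$$(I+QG)e_p\equiv(1+\kappa_pG_{pp})\,e_p,\qquad e_p^{\mathsf T}(I+GQ)\equiv(1+\kappa_pG_{pp})\,e_p^{\mathsf T}.$$
In that case, $v=\epsilon t\lambda^{d_{pp}}(1+\kappa_pG_{pp})^{-2}e_p^{\mathsf T}$ adds $t$ to $k_p$ and otherwise changes only $T$.

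Both deviations change $T$ by $O(t)$ in $\ell_1(\rho_F)$. They respect (18) for small $|t|$, and they add only $O(t^2)$ to $\|\tau^p\|_*^2$. Writing $[\,\cdot\,]_a^b$ for projection onto $[a,b]$, optimality therefore requires
$$m_1=[2m_2-4k_2]_{-1}^{1},\qquad m_2=[2m_1+4k_1]_{-1}^{1},$$
$$k_2=0\ \Rightarrow\ k_1=[1-m_2]_0^1,\qquad k_1=0\ \Rightarrow\ k_2=[1+m_1]_0^1 .$$

*Step 5: contradiction.* Suppose that $k_2=0$. If $m_2\le0$, then $k_1=1$ and hence $m_2=1$, which is impossible. Thus $m_2>0$. Then $m_1=\min(1,2m_2)$ and $m_2\ge\min(1,4m_2)$, which forces $m_2=1$. We conclude that
$$k_2=0\ \Rightarrow\ k_1=0\ \text{ and }\ m_1=m_2=1.$$
The conditions of Step 4 are invariant under $(k_1,k_2,m_1,m_2)\mapsto(k_2,k_1,-m_2,-m_1)$. Hence also
$$k_1=0\ \Rightarrow\ k_2=0\ \text{ and }\ m_1=m_2=-1.$$
By Step 1, one premise holds. Then both hold, and their conclusions conflict. ∎

### S2. Proof of Corollary 1c)

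Let $\Phi^\star$ satisfy $\operatorname{gap}(\Phi^\star)=0$. By Theorem 1a), it suffices to approximate $\Phi^\star$ in $\ell_1(1)$ by feasible rational responses. Their policies are rational by (5).

Let $\Phi^\circ$ be feasible and satisfy (16) strictly. The responses $\Phi=(1-\theta)\Phi^\star+\theta\Phi^\circ$, with $\theta\in(0,1]$, have the same two properties and tend to $\Phi^\star$ as $\theta\to0$. Fix one of them.

The identity $(I-\lambda A)\Phi_{xx}-\lambda B\Phi_{ux}=\lambda I$ holds on the closed unit disc. By the Hautus test, $(A,B)$ is stabilisable. Choose $F$ with $\operatorname{spr}(A+BF)<1$.

For $N\ge1$, keep the coefficients of $(\Phi_{xx},\Phi_{ux})$ with $n<N$. For $n\ge N$, replace them by
$$\Phi^{(N)}_{xx,n}=(A+BF)^{n-N}\Phi_{xx,N},\qquad\Phi^{(N)}_{ux,n}=F\,\Phi^{(N)}_{xx,n}.$$
The new pair satisfies the same identity. Completed by (17), it is a rational response $\Phi^{(N)}\in\mathcal A$.

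Since $\Phi\in\ell_1(1)$, we have $\Phi_{xx,N}\to0$, and therefore $\Phi^{(N)}\to\Phi$ in $\ell_1(1)$. The coefficients of $\Phi_{uy}$ with $n<N-1$ are unchanged, so the finite delays are respected for large $N$. The functions $g_l$ are continuous on $\ell_1(1)$, so (16) also holds for large $N$. ∎
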